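# Stability of the Feasible Set in Bilevel Programming with a Convex Lower Level: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilevel programming problems in which the upper level variable ranges over a compact convex set and the lower level is a convex program with compact feasible sets satisfying Slater's condition. Lower level solutions need not be unique. We give a necessary and sufficient condition for the bilevel feasible set to be stable under uniformly small convex perturbations of the lower level. It also characterizes when every continuous regularization yields the optimistic optimal value in the limit, for every continuous upper level objective. The condition requires that, at a dense set of feasible points, a map into a sphere built from the unperturbed solution sets is not null-homotopic. For polynomial data, stability implies one Hölder rate for all regularizations, and it is decidable if the coefficients are rational. For convex quadratic lower levels with the parameter entering affinely in the linear term and the right-hand side, it reduces to a first order condition. In general, the product of two stable problems can be unstable.

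**Keywords:** bilevel programming, parametric optimization, regularization, stability, essential solutions

## 1. Introduction

In a bilevel programming problem a leader selects $y$, and a follower answers with an optimal solution $x$ of a problem depending on $y$. The leader wishes to minimize $F(x,y)$ on the feasible set

$$\Gamma=\{(x,y): y\in Y,\ x\in\Psi(y)\},\tag{1}$$

where $\Psi(y)$ is the solution set of

$$\min_x\{f(x,y): g(x,y)\le 0\}.\tag{2}$$

Throughout, $Y\subseteq\mathbb R^m$ is nonempty, compact and convex, $F$ is continuous, and $f,g_1,\dots,g_p\in C^1(\mathbb R^n\times\mathbb R^m,\mathbb R)$. Problem (2) is convex, has compact feasible sets and satisfies Slater's condition. If its solutions are not unique, one distinguishes the optimistic value $\min_\Gamma F$ from the pessimistic value $\inf_{y\in Y}\max_{x\in\Psi(y)}F(x,y)$.

Dempe [6] avoids this choice. He takes the unique solution $x_\alpha(y)$ of

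$$\min_x\{f(x,y)+\alpha\|x\|^2: g(x,y)\le0\},\qquad\alpha>0,\tag{3}$$

and applies a bundle algorithm to

$$\min_y\{F(x_\alpha(y),y):y\in Y\}\tag{4}$$

while $\alpha$ tends to zero. His convergence theorem needs strongly stable, hence unique, lower level solutions near the stationary points. Without uniqueness he obtains a feasible limit point and leaves its quality open. Solla and Royset [20] recently removed his rank assumptions, but their Clarke stationarity result still uses a second order condition at the limit.

Limits of (4) are known to have values between the optimistic and the pessimistic one [17, 4], and both formulations can be unstable under perturbations [3]. Convergence can be restored by regularizing with $F$ itself [7], or by relaxing or reformulating the perturbed problems [16, 19]. These results do not tell us which problems are stable as they stand. In one-level programming, stability of a compact feasible set is characterized by the Mangasarian–Fromovitz condition [13]. We know of no corresponding characterization for $\Gamma$.

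We give one in Theorem 3.2. Call $\Gamma$ *stable* if it varies continuously, in the Hausdorff distance, under uniformly small convex perturbations of (2). We show that this holds if and only if every continuous regularization gives the optimistic value in the limit for every $F$, and if and only if the *linked* points are dense in $\Gamma$. Roughly, $(\bar x,\bar y)$ is linked if $\bar x$ is the only solution at $\bar y$, or if the nearby solution sets wrap around $\bar x$ when projected onto the affine hull of $\Psi(\bar y)$. No second order, rank or genericity assumption is made.

Section 4 derives a Hölder rate and a decision procedure for polynomial data. Section 5 gives a sufficient first order condition, which is also necessary for convex quadratic problems with affinely varying linear term and right-hand side.

The topological method has well-known models. Essential points were introduced for fixed point problems by Fort [9], and were characterized by an index for fixed points [18] and for Nash equilibria [12]. Franek and Krčál [10] describe robust zeros of equations by extension problems for maps into spheres. Our use of partitions of unity goes back to Cellina [5]. The additional difficulty here is that solution sets of every dimension and shape may accumulate at one point, so that no single sphere is given. The main step is to show that stability itself forces a simple local structure on a dense subset of $\Gamma$.

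## 2. Properties of regularized lower level solutions

The following assumptions from [6] are in force in the whole paper.

**(C)** For each $y\in Y$, the functions $f(\cdot,y)$ and $g_i(\cdot,y)$ are convex, and $\{x:g(x,y)\le0\}$ is nonempty and compact.

**(MF)** For each $y\in Y$, some $\hat x$ satisfies $g(\hat x,y)<0$.

Let $\varphi(y)$ be the optimal value of (2) and $L=f+\lambda^Tg$ its Lagrangian. For $\varepsilon\ge0$ consider the convex sets

$$\Psi^\varepsilon(y)=\{x: f(x,y)\le\varphi(y)+\varepsilon,\ g_i(x,y)\le\varepsilon,\ i=1,\dots,p\},$$

and put $\Gamma^\varepsilon=\{(x,y):y\in Y,\ x\in\Psi^\varepsilon(y)\}$. We write $d_H$ for the Hausdorff distance.

A *perturbation* of (2) is a sequence of problems whose data $f^k,g^k$ are continuous, convex in $x$, and converge to $f,g$ uniformly on bounded subsets of $\mathbb R^n\times Y$. The corresponding sets (1) are denoted by $\Gamma_k$. The first lemma is standard, cf. [1], and does not use differentiability.

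**Lemma 2.1.**

1. *The function $\varphi$ is continuous, the sets $\Gamma^\varepsilon$ are compact, and $d_H(\Gamma^\varepsilon,\Gamma)\to0$ as $\varepsilon\to0$. The Lagrange multipliers are uniformly bounded on $\Gamma$.*
2. *For every perturbation, (C) and (MF) hold for large $k$, and $\max_{z\in\Gamma_k}\operatorname{dist}(z,\Gamma)\to0$.*

**Proof:** There are $\sigma>0$ and finitely many points $\hat x^j$ such that each $y\in Y$ has $\max_i g_i(\hat x^j,y)\le-\sigma$ for some $j$. They remain Slater points for large $k$. A multiplier $\lambda$ at $y$ satisfies $\varphi(y)\le f(\hat x^j,y)-\sigma\sum_i\lambda_i$.

Fix $\varepsilon\ge0$ and suppose that, along a subsequence, $\max_i g_i^k(x^k,y^k)\le\varepsilon$, $y^k\to y$ and $\|x^k\|\to\infty$. The segments from a Slater point for $y$ to $x^k$ accumulate at a ray on which all $g_i(\cdot,y)\le\varepsilon$. By convexity this ray is feasible, contradicting (C). Hence the relaxed feasible sets are uniformly bounded for large $k$.

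If points of $\Gamma_k$ accumulate at $(x,y)$, then $g(x,y)\le0$, and $f(x,y)\le f(x',y)$ whenever $g(x',y)<0$. Such points $x'$ are dense in the feasible set, so $(x,y)\in\Gamma$. This proves the second assertion. Applied to the constant sequence it shows that $\Gamma$ is compact, and therefore $\varphi$ is continuous. The remaining claims follow, since the compact sets $\Gamma^\varepsilon$ decrease to $\Gamma$. □

**Definition 2.2.** An *$\varepsilon$-response* is a continuous function $s:Y\to\mathbb R^n$ with $s(y)\in\Psi^\varepsilon(y)$ for all $y$. Its graph is $\operatorname{gph}s=\{(s(y),y):y\in Y\}$. A *regularization* is a sequence of $\varepsilon_k$-responses $s_k$ with $\varepsilon_k\to0$. A point $z\in\Gamma$ is *essential* if $\operatorname{dist}(z,\operatorname{gph}s_k)\to0$ for every regularization.

By Lemma 2.1, applied to (3), the function $x_\alpha$ is continuous. It is an $\alpha R^2$-response if $\|x\|\le R$ on $\Gamma$. We will use the following immediate facts.

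- Continuous functions $s_k$ form a regularization if and only if $\max_{z\in\operatorname{gph}s_k}\operatorname{dist}(z,\Gamma)\to0$.
- If $s,t$ are $\varepsilon$-responses and $\theta:Y\to[0,1]$ is continuous, then $(1-\theta)s+\theta t$ is an $\varepsilon$-response.
- The essential points form a closed set. A point is not essential if and only if the graphs of some regularization keep a fixed positive distance from it.

Every regularization is an instance of (3) with small errors in the data.

**Lemma 2.3.** *Let $\{s_k\}$ be a regularization and $\alpha_k\searrow0$. There are continuous functions $a_k,b_k$, tending to zero uniformly on $Y$, such that $s_k(y)$ is the unique solution of*

$$\min_x\{f(x,y)+\alpha_k\|x\|^2+a_k(y)^Tx:\ g(x,y)+b_k(y)\le0\}.\tag{5}$$

**Proof:** Use the multipliers at the points of $\Gamma$ nearest to $(s_k(y),y)$. By Lemma 2.1 there are $\eta_k\to0$ such that for every $y$ some $\lambda\ge0$ satisfies

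$$\|\nabla_xL(s_k(y),y,\lambda)\|<\eta_k,\qquad|\lambda_ig_i(s_k(y),y)|<\eta_k^2,\quad i=1,\dots,p.$$

These conditions are convex in $\lambda$ and open in $y$. A partition of unity therefore gives a continuous choice $\lambda(y)$. With the minimum taken componentwise, put

$$b_k=\min\{\lambda,-g(s_k(y),y)\},\qquad\mu=\lambda-b_k,\qquad a_k=-\nabla_xL(s_k(y),y,\mu)-2\alpha_ks_k(y).$$

The components of $b_k$ lie in $[-\varepsilon_k,\eta_k]$, so $b_k$ and $a_k$ tend to zero uniformly. The pair $(s_k(y),\mu(y))$ satisfies the Karush–Kuhn–Tucker conditions of the strongly convex problem (5). □

The next lemma constructs responses with values in prescribed half-spaces.

**Lemma 2.4.** *For each $\varepsilon>0$ there is $\delta>0$ with the following property. Let $N\subseteq Y$ be closed, $u:Y\to\mathbb R^n$ continuous, $\bar x\in\mathbb R^n$ and $\beta\in\mathbb R$. Suppose that for each $y\in N$ there is $(x,y')\in\Gamma$ with $\|y'-y\|\le\delta$ and $u(y)^T(x-\bar x)>\beta$. Then some $\varepsilon$-response $t$ satisfies $u(y)^T(t(y)-\bar x)>\beta$ on $N$.*

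**Proof:** By uniform continuity choose $\delta$ such that $\Psi(y')\subseteq\Psi^\varepsilon(y)$ whenever $\|y-y'\|\le2\delta$. For $y^0\in N$ take the point $x$ from the hypothesis, and an open ball around $y^0$ of radius at most $\delta$ on which $u(y)^T(x-\bar x)>\beta$. For $y^0\in Y\setminus N$ take any $x\in\Psi(y^0)$, and an open ball around $y^0$ of radius at most $\delta$ that misses $N$. In both cases $x\in\Psi^\varepsilon(y)$ on the ball. Combine these points by a partition of unity subordinate to a finite subcover. □

## 3. A characterization of stability

For $z=(\bar x,\bar y)\in\Gamma$, let $V$ be the linear hull of $\Psi(\bar y)-\bar x$, let $P$ be the orthogonal projection onto $V$, and let $S$ be the unit sphere of $V$. Put $Y_\rho=\{y\in Y:\|y-\bar y\|\le\rho\}$.

An *$\varepsilon$-separating field* on a compact set $A\subseteq Y$ is a continuous map $u:A\to S$ with

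$$u(y)^T(x-\bar x)>0\qquad\text{for all }y\in A,\ x\in\Psi^\varepsilon(y).\tag{6}$$

Such a field exists if $0\notin P(\Psi^\varepsilon(y)-\bar x)$ for all $y\in A$. Indeed, a separating vector for $y$ also serves nearby parameters, so we may use a partition of unity and normalize. Any two such fields are homotopic, by normalizing the segment between them. By compactness, a $0$-separating field is $\varepsilon$-separating for all small $\varepsilon$.

A map is *null-homotopic* if it is homotopic to a constant map. This includes the map with empty domain.

**Definition 3.1.** The point $z$ is *$(\rho,\varepsilon)$-linked* if $V=\{0\}$, or if some compact subset of $Y_\rho$ carries an $\varepsilon$-separating field that is not null-homotopic. It is *linked* if it is $(\rho,0)$-linked for every $\rho>0$.

The point $z$ is *regular* if there are $r,\rho>0$ such that, for each $y\in Y_\rho$, the set $P(\Psi(y)-\bar x)$ either contains the ball $B_r=\{v\in V:\|v\|\le r\}$ or is disjoint from it.

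Being linked and being regular depend only on the unperturbed map $\Psi$. The main result is the following.

**Theorem 3.2.** *Consider problem (2) on the compact convex set $Y$ under (C) and (MF). The following statements are equivalent.*

1. *The linked points are dense in $\Gamma$.*
2. *Every regularization satisfies $d_H(\operatorname{gph}s_k,\Gamma)\to0$.*
3. *$\Gamma$ is stable: every perturbation satisfies $d_H(\Gamma_k,\Gamma)\to0$.*
4. *For every perturbation and every continuous $F$, $\ \min_{\Gamma_k}F\to\min_\Gamma F$.*
5. *For every regularization and every continuous $F$, $\ \min_{y\in Y}F(s_k(y),y)\to\min_\Gamma F$.*

It follows from a local result, which also applies to unstable problems.

**Theorem 3.3.** *Under the same assumptions:*

1. *Every linked point is essential.*
2. *Every regular essential point is linked.*
3. *Every nonempty relatively open subset of $\Gamma$ that consists of essential points contains a regular point.*

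We need two lemmas. Put

$$D(z,\rho,\varepsilon)=\{(x,y)\in\Gamma^\varepsilon: y\in Y_\rho,\ P(x-\bar x)=0\}.$$

Since $P$ is injective on $\Psi(\bar y)$, these compact sets shrink to $\{z\}$ as $\rho,\varepsilon\to0$.

**Lemma 3.4.** *If $z$ is $(\rho,\varepsilon)$-linked, then the graph of every $\varepsilon$-response $s$ meets $D(z,\rho,\varepsilon)$.*

**Proof:** This is clear for $V=\{0\}$. Otherwise suppose that $h(y)=P(s(y)-\bar x)$ has no zero in $Y_\rho$. Since $Y_\rho$ is convex, $h/\|h\|$ is null-homotopic. Every $\varepsilon$-separating field $u$ on a compact subset of $Y_\rho$ satisfies $u^Th>0$, and is thus homotopic to the restriction of $h/\|h\|$. This contradicts Definition 3.1. □

**Lemma 3.5.** *Let $z=(\bar x,\bar y)\in\Gamma$, $e\in\mathbb R^n$ and $\beta>0$. Suppose that $e^T(x-\bar x)\ge0$ on $\Psi(\bar y)$. Suppose also that for all $(x,y)\in\Gamma$ near $z$, the set $\Psi(y)$ contains a point $x'$ with $e^T(x'-\bar x)>\beta$. Then $z$ is not essential.*

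**Proof:** Let the last hypothesis hold in the closed ball of radius $2\tau$ around $z$. Let $Z$ be the projection to $Y$ of the part of $\Gamma$ in this ball. Take a continuous function $\theta$ with values in $[0,1]$ such that $\theta(z)=1$ and $\theta=0$ outside the ball of radius $\tau$.

For $\varepsilon=1/k$ let $\delta_k$ be as in Lemma 2.4, and put $N_k=\{y\in Y:\operatorname{dist}(y,Z)\le\delta_k\}$. That lemma gives a $1/k$-response $t_k$ with $e^T(t_k-\bar x)>\beta$ on $N_k$. Choose a $1/k$-response $s_k$ whose graph lies within $\min\{\delta_k,\tau\}$ of $\Gamma$, and set

$$\theta_k(y)=\theta(s_k(y),y),\qquad\tilde s_k=(1-\theta_k)s_k+\theta_kt_k.$$

Then $\{\tilde s_k\}$ is a regularization. Moreover, $\theta_k(y)>0$ implies $y\in N_k$. Hence

$$e^T(\tilde s_k-\bar x)\ge(1-\theta_k)\,e^T(s_k-\bar x)+\theta_k\beta\quad\text{on }Y.\tag{7}$$

If $z$ were essential, there would be $y^k\to\bar y$ with $\tilde s_k(y^k)\to\bar x$. Along a subsequence, $s_k(y^k)\to x\in\Psi(\bar y)$ and $\theta_k(y^k)\to\theta(x,\bar y)$. By (7), $\theta(x,\bar y)=0$. Since the $t_k$ are uniformly bounded, it follows that $x=\bar x$. This contradicts $\theta(z)=1$. □

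**Proof of Theorem 3.3:** *Part 1.* Let $z$ be linked and $\rho>0$. Then $z$ is $(\rho,\varepsilon)$-linked for all small $\varepsilon$. The assertion follows from Lemma 3.4, because the sets $D(z,\rho,\varepsilon)$ shrink to $\{z\}$.

*Part 2.* Let $z$ be regular but not linked. Then $V\ne\{0\}$. Take $r,\rho$ as in the definition of regularity, with $\rho$ so small that all $0$-separating fields on compact subsets of $Y_\rho$ are null-homotopic. The set

$$Z=\{y\in Y_\rho:0\in P(\Psi(y)-\bar x)\}\tag{8}$$

is closed and contains $\bar y$. Fix $\varepsilon>0$, take $\delta$ from Lemma 2.4, and put

$$A=\{y\in Y_\rho:\operatorname{dist}(y,Z)\ge\delta/2\},\qquad N=\{y\in Y:\operatorname{dist}(y,Z)\le\delta\}.$$

Let $u$ be a $0$-separating field on $A$. By regularity and compactness there is $\varepsilon'\in(0,\varepsilon]$ such that $u$ is $\varepsilon'$-separating and $\|P(x-\bar x)\|>r$ for all $y\in A$, $x\in\Psi^{\varepsilon'}(y)$.

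Take an $\varepsilon'$-response $s$ and put $h=P(s-\bar x)$. On $A$ the map $h/\|h\|$ is homotopic to $u$, hence null-homotopic. By Borsuk's theorem [15, Chapter VI], a null-homotopic map from a closed subset of a compact metric space into a sphere extends continuously to the whole space. Let $w:Y\to S$ be such an extension. Then

$$w(y)^T(s(y)-\bar x)=\|h(y)\|>r\quad\text{on }A.$$

For $y\in N$ choose $y'\in Z$ with $\|y'-y\|\le\delta$. By regularity, some $x\in\Psi(y')$ has $P(x-\bar x)=rw(y)$. So Lemma 2.4 gives an $\varepsilon$-response $t$ with

$$w(y)^T(t(y)-\bar x)>r/2\quad\text{on }N.$$

Let $\theta:Y\to[0,1]$ be continuous, equal to one where $\operatorname{dist}(y,Z)\le\delta/2$, and zero outside $N$. The $\varepsilon$-response $\tilde s=(1-\theta)s+\theta t$ satisfies $w^T(\tilde s-\bar x)>r/2$ on all of $Y_\rho$. Its graph therefore has distance at least $\min\{\rho,r/2\}$ from $z$. This bound is independent of $\varepsilon$, so $z$ is not essential.

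*Part 3.* Let $U$ be the given open set. Denote by $Y(j,\tau)$ the set of all $y$ for which $\Psi(y)$ contains a $j$-dimensional ball of radius $\tau$. It is closed, since $\Gamma$ is compact.

Let $q\le n$ be the largest integer for which there are $\tau>0$ and a nonempty relatively open set $U'\subseteq U$ with $y\in Y(q,\tau)$ for all $(x,y)\in U'$. The value $0$ always qualifies. By maximality, the sets

$$\{(x,y)\in U':y\in Y(q+1,1/i)\},\qquad i=1,2,\dots,$$

are closed and nowhere dense in $U'$. By Baire's theorem they do not cover $U'$. Hence some $z=(\bar x,\bar y)\in U'$ has $\dim\Psi(\bar y)=q$. We show that $z$ is regular. This is trivial for $q=0$, so let $q\ge1$.

By compactness of $\Gamma$ and injectivity of $P$ on $\Psi(\bar y)$, there are $r,\rho>0$ with the following properties:

(a) Every $(x,y)\in\Gamma$ with $y\in Y_\rho$ and $\|P(x-\bar x)\|\le r$ lies in $U'$.

(b) For $y\in Y_{2\rho}$, every point of $\Psi(y)$ lies within $\tau/2$ of $\bar x+V$.

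Let $(x,y)\in U'$ with $y\in Y_{2\rho}$. Then $\Psi(y)$ contains a $q$-dimensional ball of radius $\tau$. Apply (b) to the ends of a diameter. Every unit vector $v$ parallel to this ball then satisfies $\|v-Pv\|\le1/2$, and so $\|Pv\|\ge1/2$. Since $\dim V=q$, the projection of the ball contains a ball of radius $\tau/2$ in $V$. Consequently,

$$\max_{x'\in\Psi(y)}e^Tx'-\min_{x'\in\Psi(y)}e^Tx'\ge\tau\qquad\text{for all }e\in S.\tag{9}$$

Suppose now that for some $y^1\in Y_\rho$ the compact convex set $P(\Psi(y^1)-\bar x)$ meets $B_r$ without containing it. Then $B_r$ contains a boundary point of this set relative to $V$. Write it as $P(x^1-\bar x)$ with $x^1\in\Psi(y^1)$. A supporting hyperplane gives $e\in S$ with $e^T(x-x^1)\ge0$ on $\Psi(y^1)$.

By (a), $z^1=(x^1,y^1)\in U'$. For $(x,y)\in\Gamma$ near $z^1$, inequality (9) holds, and by upper semicontinuity $e^T(x'-x^1)>-\tau/2$ for all $x'\in\Psi(y)$. Hence some $x'\in\Psi(y)$ has $e^T(x'-x^1)>\tau/2$. By Lemma 3.5, $z^1$ is not essential. This contradicts $z^1\in U$, and so $z$ is regular. □

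**Proof of Theorem 3.2:** By Theorem 3.3 and closedness of the set of essential points, statement 1 holds if and only if all points of $\Gamma$ are essential. This is equivalent to statement 2, since pointwise convergence of the 1-Lipschitz functions $\operatorname{dist}(\cdot,\operatorname{gph}s_k)$ on the compact set $\Gamma$ is uniform.

Assume statement 2 and take a perturbation. For large $k$, applying (3) to the $k$-th problem with small $\alpha$ gives a continuous $s_k$ whose graph lies within $1/k$ of $\Gamma_k$. By Lemma 2.1, $\{s_k\}$ is a regularization of (2). Hence $\max_{z\in\Gamma}\operatorname{dist}(z,\Gamma_k)\to0$. With Lemma 2.1 this gives statement 3.

Statement 3 clearly implies 4, and 4 implies 5 by Lemma 2.3. Finally, statement 5 with $F=\|\cdot-z\|^2$ shows that every $z\in\Gamma$ is essential. □

**Corollary 3.6.** *Let $F$ be continuous.*

1. *If $F$ has a unique minimizer $z$ on $\Gamma$ and $z$ is regular, then all regularizations give the optimistic value in the limit if and only if $z$ is linked.*
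2. *Let $z$ be a strict local minimizer of $F$ on $\Gamma$ in the closure of the linked points. For every regularization there are local minimizers $y^k$ of $F(s_k(\cdot),\cdot)$ on $Y$ with $(s_k(y^k),y^k)\to z$.*

**Proof:** In the first case, uniqueness and compactness show that the values converge for all regularizations exactly when $z$ is essential. Now use Theorem 3.3.

In the second case, take a closed ball around $z$ in which $z$ is the only minimizer on $\Gamma$. Since $z$ is essential, the minimizers of $F$ on the part of $\operatorname{gph}s_k$ in this ball exist for large $k$ and converge to $z$. They eventually lie in the interior of the ball, and $s_k$ is continuous. □

**Remark 3.7.** Let $\bar y\in\operatorname{int}Y$ and $q=\dim V\ge1$, and suppose that the set (8) is a submanifold of codimension $j\ge1$ near $\bar y$. Its complement locally deformation retracts onto a small transversal sphere. Thus $z$ is linked if and only if the separating field $S^{j-1}\to S^{q-1}$ on this sphere is not null-homotopic. This is impossible for $j<q$. For $j=q$ it means a nonzero degree, or a sign change if $q=1$. For $j>q$ the higher homotopy groups of spheres decide.

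**Example 3.8.** Let $f(x,y)=c(y)^Tx$ with a fixed feasible set $X$. Let $0\in\operatorname{int}Y$ be the only zero of $c$. Then $\Psi(0)=X$, whereas $\Psi(y)$ lies in the boundary of $X$ for $y\ne0$. Every point $(\bar x,0)$ with $\bar x\in\operatorname{int}X$ is therefore regular, with separating field $-c/\|c\|$. It is essential if and only if the map

$$c/\|c\|:S^{m-1}\to S^{n-1},\tag{10}$$

taken on a small sphere around zero, is not null-homotopic.

If $X$ is the unit ball, the solution is unique for $y\ne0$, and this condition is equivalent to stability of $\Gamma$. For $m=n=1$ and $c(y)=y$ we obtain Example 2.2 of [6], in which the regularized solutions can approach any point of $[-1,1]$. This is unavoidable for every regularization, and it is what makes (4) converge to the optimistic value. For $c(y)=y^2$ the feasible set is unstable. □

**Example 3.9.** In Example 3.8 let $Y$ and $X$ be the unit balls of $\mathbb C^2=\mathbb R^4$ and $\mathbb C\times\mathbb R=\mathbb R^3$, and let

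$$c(\zeta)=(\zeta_1^2\bar\zeta_2,\ |\zeta_1|^2-|\zeta_2|^2).$$

Then (10) is homotopic to the Hopf map preceded by the degree two map $\zeta\mapsto(\zeta_1^2/|\zeta_1|,\zeta_2)$. It represents twice a generator of $\pi_3(S^2)\cong\mathbb Z$, so the problem is stable.

Take its product with the stable problem $\min\{tx_4:x_4\in[-1,1]\}$, $t\in[-1,1]$. The cost vector is now $(c(\zeta),t)$, and (10) becomes the suspension of the previous map. Suspension is a homomorphism into $\pi_4(S^3)\cong\mathbb Z/2$ [14, Chapter 4], so the new class is zero. Thus the product of two independent stable problems is unstable. In particular, no condition that is inherited by products, as the usual rank conditions are, can characterize stability. □

## 4. Polynomial problems

Stability quantifies over all continuous perturbations, so quantifier elimination does not apply to it directly. Theorem 3.2 removes this obstacle.

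**Theorem 4.1.** *In addition to the assumptions of Theorem 3.2, let $f$ and $g$ be polynomial and let $Y$ be semialgebraic.*

1. *If $\Gamma$ is stable, there are $M,\gamma>0$ such that $d_H(\operatorname{gph}s,\Gamma)\le M\varepsilon^\gamma$ for every $\varepsilon\in(0,1]$ and every $\varepsilon$-response $s$.*
2. *There is an algorithm which, given such data with rational coefficients, decides whether $\Gamma$ is stable.*

In particular, for a stable polynomial problem and locally Lipschitz $F$, the optimal value of (4) differs from the optimistic value by $O(\alpha^\gamma)$.

We use quantifier elimination, semialgebraic triangulation and Hardt's theorem [2]. The last states that the parameter space of a semialgebraic family of sets has a finite semialgebraic partition over whose pieces the family is semialgebraically trivial. We also use the algorithm of Filakovský and Vokřínek [8], which decides whether two simplicial maps from a finite complex into a finite simply connected complex are homotopic.

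**Lemma 4.2.** *Let $\Omega_\xi\subseteq\mathbb R^m\times S^{q-1}$, $q\ge1$, be a semialgebraic family of bounded sets, and let $\pi(y,v)=v$. Each $\Omega_\xi$ deformation retracts onto a compact subset. The set $T$ of all $\xi$ for which $\pi:\Omega_\xi\to S^{q-1}$ is not null-homotopic is semialgebraic. A description of $T$ can be computed if the family is defined over $\mathbb Q$.*

**Proof:** Take a Hardt partition with connected, hence path connected, pieces. A path from $\xi$ to $\xi'$ in one piece gives a homotopy between $\pi$ on $\Omega_\xi$ and the composition of a homeomorphism $\Omega_\xi\to\Omega_{\xi'}$ with $\pi$. So $T$ is a union of pieces.

For fixed $\xi$, triangulate the closure of $\Omega_\xi$ compatibly with $\Omega_\xi$ and with the signs of the coordinates $v_i$. In the barycentric subdivision, let $K$ be the subcomplex spanned by the vertices lying in $\Omega_\xi$. Decreasing the barycentric weights of all other vertices to zero deformation retracts $\Omega_\xi$ onto $K$.

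Assign to each vertex of $K$ a signed coordinate vector $e$ with $e^Tv>0$ there. This inequality then holds on every open simplex having that vertex. We obtain a simplicial map from $K$ to the boundary of the cross-polytope. It has positive scalar product with $\pi$, so its normalization is homotopic to $\pi$.

Whether this map is null-homotopic is decidable. For $q\ge3$ use [8]. For $q=2$ test whether it induces zero on first integral cohomology, and for $q=1$ test whether it is constant.

It suffices to run the test at one algebraic point of each piece. The required trivializations and triangulations exist over the real algebraic numbers, and candidates can be checked by quantifier elimination. They can therefore be found by enumeration. □

**Proof of Theorem 4.1:** Fix $q\ge1$. Consider the parameters $\xi=(z,H,\rho,\varepsilon)$, where $z\in\Gamma$ and the $q$ columns of $H$ form an orthonormal basis of $V$. Put

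$$\Omega_\xi=\{(y,v)\in Y_\rho\times S^{q-1}:(Hv)^T(x-\bar x)>0\ \ \forall x\in\Psi^\varepsilon(y)\}.$$

We claim that $z$ is $(\rho,\varepsilon)$-linked if and only if $\xi\in T$. If $\pi$ is null-homotopic, so is every $\varepsilon$-separating field $u$ in $Y_\rho$, because $y\mapsto(y,H^Tu(y))$ maps into $\Omega_\xi$. If $\pi$ is not null-homotopic, then neither is its restriction to a compact deformation retract $K$. The projection of $K$ to $Y_\rho$ carries an $\varepsilon$-separating field $u$. On $K$, the map $\pi$ is homotopic to $(y,v)\mapsto H^Tu(y)$ by a normalized segment. Hence $u$ is not null-homotopic.

Thus "$z$ is $(\rho,\varepsilon)$-linked" is a semialgebraic condition on $(z,\rho,\varepsilon)$, computable for rational data. Density of the linked points is then a first order sentence over the reals. With Theorem 3.2 this proves the second assertion.

For the first assertion define the semialgebraic function

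$$\omega(\varepsilon)=\sup_{w\in\Gamma}\ \inf\Big\{\max_{w'\in D(z,\rho,\varepsilon)}\|w'-w\|:\ \rho>0,\ z\text{ is }(\rho,\varepsilon)\text{-linked}\Big\}.$$

By Lemma 3.4, every point of $\Gamma$ lies within $\omega(\varepsilon)$ of the graph of every $\varepsilon$-response.

Given $\eta>0$, stability provides a finite $\eta$-net of $\Gamma$ consisting of linked points. For each of these points $z$ there is $\rho>0$ such that, for all small $\varepsilon$, the point is $(\rho,\varepsilon)$-linked and $D(z,\rho,\varepsilon)$ lies within $\eta$ of $z$. Hence $\omega(\varepsilon)\le2\eta$ for small $\varepsilon$.

So $\omega(\varepsilon)+d_H(\Gamma^\varepsilon,\Gamma)$ is semialgebraic, tends to zero, and bounds $d_H(\operatorname{gph}s,\Gamma)$. By its Puiseux expansion it is $O(\varepsilon^\gamma)$ for some $\gamma>0$. Since $\Gamma^1$ is bounded, enlarging the constant covers all $\varepsilon\le1$. □

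## 5. A first order condition

In leadership games the leader can often break the follower's ties by a small change of her decision [21]. The next theorem has a similar meaning, although here the desired response need not be optimal at any other parameter. Let $\Lambda(\bar y)$ be the set of Lagrange multipliers, which is the same for all $x\in\Psi(\bar y)$. Let $N_Y(\bar y)$ be the normal cone to $Y$.

**(D)** For all $x\in\Psi(\bar y)\setminus\{\bar x\}$ and all $\lambda\in\Lambda(\bar y)$,

$$e(x,\lambda):=\nabla_yL(x,\bar y,\lambda)-\nabla_yL(\bar x,\bar y,\lambda)\notin N_Y(\bar y).$$

**Theorem 5.1.** *Under the assumptions of Theorem 3.2, every $z=(\bar x,\bar y)\in\Gamma$ satisfying (D) is essential. Hence $\Gamma$ is stable if (D) holds on a dense subset.*

**Proof:** Suppose that the graphs of a regularization $\{s_k\}$ have distance at least $r>0$ from $z$. Put $K=\{x\in\Psi(\bar y):\|x-\bar x\|\ge r\}$.

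For $x\in K$, the compact convex set $e(x,\Lambda(\bar y))$ misses $N_Y(\bar y)$. Separation gives a tangent direction $d$ to $Y$ with $e(x,\lambda)^Td>0$ for all $\lambda\in\Lambda(\bar y)$. By approximation and scaling we may take $d\in Y-\bar y$. A partition of unity yields a continuous map $d:\mathbb R^n\to Y-\bar y$ with

$$e(x,\lambda)^Td(x)>0\qquad\text{for all }x\in K,\ \lambda\in\Lambda(\bar y).\tag{11}$$

For $t\in(0,1]$, the map $y\mapsto\bar y+t\,d(s_k(y))$ has a fixed point in $Y$ by Brouwer's theorem. Letting $k\to\infty$ along a subsequence gives $(x_t,y_t)\in\Gamma$ with $y_t=\bar y+t\,d(x_t)$, at distance at least $r$ from $z$. Choose $\lambda_t\in\Lambda(y_t)$. Along a sequence $t\to0$ we have $x_t\to x\in K$ and $\lambda_t\to\lambda\in\Lambda(\bar y)$.

As in the classical marginal value theorem [11], the saddle point inequalities give

$$L(x_t,y_t,\lambda)\le\varphi(y_t)\le L(\bar x,y_t,\lambda_t),\qquad L(x_t,\bar y,\lambda)\ge\varphi(\bar y)\ge L(\bar x,\bar y,\lambda_t).$$

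Subtract, divide by $t$ and pass to the limit. The result is $e(x,\lambda)^Td(x)\le0$, contradicting (11). □

Condition (D) is not necessary in general, as $c(y)=y^3$ in Example 3.8 shows. It is necessary for the problems

$$\min_x\{\tfrac12x^TQx+(c+Cy)^Tx:\ Ax\le b+By\}\tag{12}$$

with $Q$ symmetric and positive semidefinite. These include linear programs.

**Theorem 5.2.** *Let (12) satisfy the assumptions of Theorem 3.2. A point $(\bar x,\bar y)\in\Gamma$ is essential if and only if*

$$C^T(x'-\bar x)\notin N_Y(\bar y)\qquad\text{for all }x'\in\Psi(\bar y)\setminus\{\bar x\}.\tag{13}$$

*If $x'$ violates (13), then the solution graphs obtained with the regularizing terms $\alpha\|x-x'\|^2$, $\alpha>0$, all miss one neighborhood of $(\bar x,\bar y)$.*

**Proof:** Here (13) is (D), so sufficiency follows from Theorem 5.1. Let $x'$ violate (13) and put $d=x'-\bar x$. At $\bar y$ the objective is constant between $\bar x$ and $x'$. Hence $Qd=0$ and $(c+C\bar y)^Td=0$.

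Let $x$ be feasible for $y\in Y$, with $(x,y)$ close to $(\bar x,\bar y)$. Then $x+d/2$ is feasible too. This is clear for rows with $A_id\le0$, and the other rows hold strictly at $(\bar x+d/2,\bar y)$. Moreover,

$$f(x+d/2,y)-f(x,y)=\tfrac12(y-\bar y)^TC^Td\le0,\qquad\|x+d/2-x'\|<\|x-x'\|.$$

Thus $x$ does not solve the regularized problem for any $\alpha>0$. □

If the leader controls only the right-hand side of (12), so that $C=0$, stability is therefore equivalent to uniqueness of all lower level solutions. If $C$ has full row rank, every point of $\Gamma$ over the interior of $Y$ is essential, however large the solution sets are.

## 6. Conclusions

For convex lower level problems satisfying (C) and (MF) over a compact convex parameter set, we have determined when regularization gives the optimistic value whatever scheme and upper level objective are used. This happens exactly when the linked points are dense in the feasible set. For polynomial data the condition yields a Hölder rate, and for rational polynomial data it is decidable.

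Three restrictions should be kept in mind. First, the errors in (5) are small in the uniform norm, while their derivatives with respect to $y$ are not controlled. For perturbations that are small in $C^2$ our condition remains sufficient, but we have proved necessity only for (12). Second, outside the class (12), individual essential points are characterized only when they are regular. Third, the results concern feasible sets, optimal values and minimizers. They do not assert that the stationary points computed by a bundle algorithm converge to optimistic solutions.
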